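# Two-Sided B-Stability: The Sharp Quasi-Polynomial Cost of Trading Observability for Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

B-stability (Chen, Bai and Mei, 2022) makes a low-rank partially observable process learnable with polynomially many episodes. It requires known tests to detect every direction of the predictive state. We ask what happens when the tests miss some directions, but known roll-in policies can produce those directions. We call this *two-sided B-stability*. It has a constant $\Lambda$ for the tests and a constant $\Gamma$ for the roll-ins.

We show that the resulting sample complexity is quasi-polynomial, and we determine its exponent. Suppose that the tests alone suffice at least once every $L$ steps, where $L$ may be the whole horizon. Let $s$ solve $\Lambda^{-1/s}+\Gamma^{-1/s}=1$. For polylogarithmic rank and $(\log L)^{\omega(1)}\le\Lambda,\Gamma\le L$, the minimax number of episodes is $L^{(2+o(1))s}/\varepsilon^2$. When $\Lambda=\Gamma$, the factor $\Lambda^2$ that B-stability pays once is therefore paid at every doubling of $L$. The upper bound comes from a new algorithm that splices policies. It applies at every rank, allows general function approximation, and estimates the model under all policies. The lower bound holds for POMDPs with four observations.

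## 1 Introduction

Reinforcement learning under partial observability can require a number of episodes exponential in the horizon, because a hidden state can implement a combination lock (Krishnamurthy et al., 2016). Most positive results exclude such locks by making the state visible in the future. Chen, Bai and Mei (2022), henceforth CBM, unified these results for predictive state representations (PSRs). Their B-stability condition asks that the law of the entire future be a bounded linear function of the probabilities of known tests. The sample complexity is then quadratic in the bound.

This condition treats the two directions of time differently. A PSR is a process whose matrix of probabilities, with pasts as rows and futures as columns, has low rank. B-stability reconstructs this matrix from known columns. But a learner chooses rows as well: it may have a logging policy, a reset action, or a routine that prepares a hidden state. This suggests a question:

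> *Can known roll-ins take over the directions that the tests miss, and at what cost?*

We show that they can, at a cost that is far below exponential but not polynomial. For $a,b>1$, let $s(a,b)$ be the unique $s>0$ with

$$a^{-1/s}+b^{-1/s}=1. \tag{1}$$

For example, $s(a,a)=\log_2a$, and $s(a,a^2)=\log_\varphi a$, where $\varphi$ is the golden ratio. Table 1 summarizes the results.

| Tests alone suffice | Previous bounds | This paper |
|---|---|---|
| At every step | order $\Lambda^2/\varepsilon^2$ (CBM; Chen et al., 2023) | order $\Lambda^2/\varepsilon^2$ recovered |
| Every $L$ steps, upper bound | exponential in $L$, by lengthening the tests | $L^{(2+o(1))s(\Lambda,\Gamma)}/\varepsilon^2$ |
| Every $L$ steps, lower bound | $\Lambda^2/\varepsilon^2$ | $L^{(2-o(1))s(\Lambda,\Gamma)}/\varepsilon^2$ |

**Table 1.** Episodes needed for an $\varepsilon$-optimal policy, omitting logarithms and polynomial factors in other parameters. The last two rows refer to the regime of Corollary 6.

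Our contributions are as follows.

- We define two-sided B-stability (Section 3). It contains B-stability and belief coverage, and it allows each of them to fail.
- We give an algorithm, Splice, that learns every such class with quasi-polynomially many episodes (Theorem 4). The bound is linear in the number of actions and in the log-covering number of the class.
- We prove a lower bound that matches the exponent, including its leading constant (Theorem 5 and Corollary 6).

### 1.1 Related work

**Learning POMDPs and PSRs.** Polynomial guarantees are known for revealing POMDPs (Liu et al., 2022a), regular PSRs (Zhan et al., 2022), well-conditioned PSRs (Liu et al., 2022b) and B-stable PSRs. To apply them across $L$ steps at which the tests fail, one must lengthen the tests. In general this multiplies the number of test action sequences by $A^{L-1}$, where $A$ is the number of actions. Chen et al. (2023) show that a quadratic dependence on the inverse revealing constant is necessary.

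**Conditions on the past.** Wang et al. (2022) assume that the state is identified both from the future and from the past. CBM remove the second assumption. Zhang and Jiang (2025) evaluate history-dependent policies offline, under belief coverage together with a revealing condition. These works impose both conditions on the whole state space, whereas we divide the state space between them.

**Splicing and interpolation.** Libraries of prefixes and suffixes go back to Angluin (1987). Kwon et al. (2024) explore latent MDPs with policies assembled from segments. We measure progress by the barycentric-spanner argument of Awerbuch and Kleinberg (2008), which Golowich et al. (2022) used for observable POMDPs.

The closest precedent for our recursion is Savostyanov's (2013) analysis of tensor-train cross interpolation. He obtains a quasi-polynomial error factor by splitting the indices along a balanced tree, given maximum-volume crosses. Our learner must find its rows and columns by experiment, and we prove that the loss is unavoidable for every algorithm.

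Equation (1) is the capacity equation for symbols of unequal duration (Shannon, 1948). Our hard instance places a combination lock on a Tunstall-type tree (Tunstall, 1967), and follows the update paths of Fenwick (1994).

## 2 Preliminaries

**Processes and rank.** An episode is a trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$ over finite sets $\mathcal O$ and $\mathcal A$, with $|\mathcal A|=A$. Rewards are known functions of $(o_h,a_h)$, and their sum lies in $[0,1]$. A model $\theta$ specifies $P_\theta(\tau)$, the probability of the observations when the actions are forced.

At *cut* $h$ we write $\tau=(u,w)$, where $u$ consists of the first $h$ steps. The model has *rank at most $d$* if the matrix $P_\theta(u,w)$ has rank at most $d$ at every cut. This is the PSR rank.

**Policies and norms.** A policy for a block of consecutive steps sees only the history within that block. We identify a policy $\pi$ with the product $\pi(\tau)$ of its action probabilities. Concatenation is written as a product, $(\alpha\sigma)(u,w)=\alpha(u)\sigma(w)$. For a function $F$ on a block, put

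$$\|F\|_\pi=\sum_\tau\pi(\tau)|F(\tau)|,\qquad \|F\|_\Pi=\max_\pi\|F\|_\pi .$$

An *effect under $\pi$* is a function $\psi$ with $|\psi|\le\pi$ pointwise. At a cut we write $F(\psi,\cdot)=\sum_u\psi(u)F(u,\cdot)$, and we define $F(\cdot,\phi)$ and $F(\psi,\phi)$ in the same way.

**Learning goal.** The learner knows a class $\Theta$ that contains the true model $\theta^\star$, and we write $P_\star=P_{\theta^\star}$. Let $\mathcal N_\Theta(\cdot)$ be the optimistic covering number of CBM (Appendix A.2). It is at most $|\Theta|$ for a finite class. If $\|P_{\hat\theta}-P_\star\|_\Pi\le\varepsilon$, then an optimal policy of $\hat\theta$ is $\varepsilon$-optimal, whatever the reward.

## 3 PSRs with two-sided B-stability

### 3.1 The condition

A *design* gives, for each cut $1\le h<H$, a roll-in policy $\rho_h$ for the first $h$ steps and a test policy $\nu_h$ for the remaining steps. It also lists *anchors* $0=h_0<h_1<\dots<h_R=H$. The design is known and is common to all of $\Theta$.

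**Definition 1 (Two-sided B-stability).** Let $\Lambda,\Gamma\ge1$. A model $P$ is *$(\Lambda,\Gamma,L)$-stable* if the following two conditions hold.

(i) At every cut $1\le h<H$ there are matrices $X_h$ and $Y_h$ such that

$$P(u,w)=\sum_{w'}P(u,w')\,\nu_h(w')\,X_h(w',w)+\sum_{u'}Y_h(u,u')\,\rho_h(u')\,P(u',w), \tag{2}$$

$$\max_{w'}\|X_h(w',\cdot)\|_\Pi\le\Lambda,\qquad \max_{u'}\|Y_h(\cdot,u')\|_\Pi\le\Gamma .$$

(ii) Consecutive anchors are at most $L$ apart, and $Y_h=0$ at every interior anchor.

The matrices $X_h$ and $Y_h$ depend on the model and are unknown to the learner. Condition (ii) is vacuous when $L=H$ and the only anchors are $0$ and $H$.

### 3.2 Relation with known conditions

Both examples below are verified in Appendix B.

**Example 2 (B-stable PSRs).** A PSR that is B-stable with parameter $\Lambda_{\mathsf B}$, and has at most $U_A$ core action sequences per step, is $(U_A^2\Lambda_{\mathsf B},1,1)$-stable. ◇

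**Example 3 (POMDPs that are revealing modulo coverage).** In a POMDP, let $b(u)$ be the posterior of the latent state after history $u$ at cut $h$. Let $\mathbb M_h$ be the matrix whose columns are the laws of the future under $\nu_h$, one for each latent state. Suppose that there is a matrix $G_h$ with $\|G_h\|_{1\to1}\le\Lambda$ such that every reachable $u$ satisfies

$$b(u)-G_h\mathbb M_h\,b(u)=\mathbb E_{u'\sim\rho_h}\big[y_h(u,u')\,b(u')\big],\qquad |y_h|\le\Gamma . \tag{3}$$

Then condition (i) holds at cut $h$, with $Y_h=0$ if $y_h=0$.

The case $y_h=0$ is future-sufficiency on reachable beliefs. The case $G_h=0$ includes the belief coverage condition $\mathbb E_{\rho_h}[bb^\top]\succeq I/\Gamma$. In general, (3) says that the roll-in covers the part of each belief that the tests fail to reconstruct. ◇

## 4 Learning two-sided B-stable PSRs

### 4.1 The Splice algorithm

**Algorithm.** Splice keeps a library $\mathcal I_h$ of roll-ins and a library $\mathcal J_h$ of roll-outs at each cut. Initially $\mathcal I_h=\{\rho_h\}$ and $\mathcal J_h=\{\nu_h\}$ for $1\le h<H$. The libraries $\mathcal I_0$ and $\mathcal J_H$ contain only the empty policy.

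A *splice* is a policy of one of two forms:

- $\alpha\sigma$, with $\alpha\in\mathcal I_h$ and $\sigma\in\mathcal J_h$;
- $\alpha\,\mathrm{Unif}(\mathcal A)\,\sigma$, with $\alpha\in\mathcal I_h$ and $\sigma\in\mathcal J_{h+1}$.

For $j\le k$, define the error on an interval by

$$\|F\|_{j,k}=\max\big\{\|F\|_{\pi\sigma}:\ \pi\text{ is a policy for steps }1,\dots,k\text{ that begins with a member of }\mathcal I_j,\ \ \sigma\in\mathcal J_k\big\}.$$

Given an accuracy $\varepsilon\in(0,1]$, a failure probability $\delta$ and a budget of $T$ episodes, set

$$\kappa_1=144d^3\Lambda,\qquad \kappa_2=144d^3\Gamma,\qquad \bar s=s(\kappa_1,\kappa_2),\qquad q=\kappa_1^{-1/\bar s},$$

$$\Phi(t)=\max\big\{1,\ \max(\kappa_1,\kappa_2)(t-1)^{\bar s}\big\},\qquad \eta_0=\frac{\varepsilon}{24d^2H\Lambda\Phi(L)},\qquad \eta(t)=\eta_0\Phi(t),$$

$$\beta=2\log\big(\mathcal N_\Theta(1/T)/\delta\big)+2,\qquad n_0=\lceil 8A\beta/\eta_0^2\rceil,\qquad \iota=\lceil\log_2(2d/\eta_0)\rceil .$$

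> **Algorithm 1 (Splice).** Repeat the following round while the budget lasts.
>
> 1. Execute each new splice $n_0$ times. Let $\mathcal C$ be the set of models whose log-likelihood on all data is within $\beta$ of the supremum.
> 2. *(Local update.)* Suppose that $\|P_\theta-P_{\theta'}\|_{j,k}>\eta(k-j)$ for some $\theta,\theta'\in\mathcal C$ and some interval with $2\le k-j\le L$. Take a shortest such interval, and put $m=j+\lceil q(k-j-1)\rceil$. Apply Lemma A.2 at cut $m$ to $P_\theta-P_{\theta'}$ and a maximizing policy. Add the two resulting policies to $\mathcal I_m$ and $\mathcal J_m$.
> 3. *(Global update.)* Otherwise, suppose that $\|P_\theta-P_{\theta'}\|_\pi>\varepsilon$ for some $\theta,\theta'\in\mathcal C$ and some $\pi$. Add the first $h_i$ steps of $\pi$ to $\mathcal I_{h_i}$, for every interior anchor $h_i$.
> 4. Otherwise, return any $\hat\theta\in\mathcal C$.

**Theoretical guarantee.** The following theorem is proved in Appendix C.

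**Theorem 4 (Guarantee of Splice).** Suppose that every $\theta\in\Theta$ is $(\Lambda,\Gamma,L)$-stable and has rank at most $d$. There is an absolute constant $C$ such that, if

$$T\ \ge\ C\,Ad^6H^4\iota^2\beta\cdot\frac{\Lambda^2\,\Phi(L)^2}{\varepsilon^2},$$

then with probability at least $1-\delta$ Splice returns a model with $\|P_{\hat\theta}-P_\star\|_\Pi\le\varepsilon$.

We always have $\Phi(L)\le(2d\Lambda\Gamma)^{O(\log L)}$. Since $\Phi(1)=1$, the theorem recovers the polynomial learnability of B-stable PSRs, with quadratic dependence on $\Lambda_{\mathsf B}$. In that special case CBM have better powers of $d$, $H$ and $U_A$.

### 4.2 A matching lower bound

**Theorem 5 (Lower bound).** Let $H\ge L\ge2$, $n=\lceil(\log_2L)^2\rceil$, $288n\le\Lambda,\Gamma\le L$ and $0<\varepsilon\le1/32$. Put $s_0=s\big(\frac{\Lambda}{9n},\frac{\Gamma}{9n}\big)$. There is a class of at most $2^L$ POMDPs with the following properties.

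(a) Each has horizon $H$, at most $L$ states, four observations, $2n+2$ actions and rank at most $2n+4$.

(b) For a common design, each satisfies (3) and is $(\Lambda,\Gamma,L)$-stable.

(c) If an algorithm uses $T$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$ on each of them, then

$$T\ \ge\ \frac{1}{512\,L^4\varepsilon^2}\Big(\frac{L}{4s_0}\Big)^{2s_0}.$$

To compare the two theorems, consider all finite $(\Lambda,\Gamma,L)$-stable classes with rank at most $3(\log_2L)^2$ and with $H,A,\log_2|\Theta|\le L^2$. Let $T^*$ be the worst case, over these classes, of the minimax number of episodes needed to find an $\varepsilon$-optimal policy with probability $3/4$.

**Corollary 6 (Sharp exponent).** Let $L\to\infty$, with $\Lambda,\Gamma\le L$ and $\log\min(\Lambda,\Gamma)/\log\log L\to\infty$. Then, uniformly over $2^{-L}\le\varepsilon\le1/32$,

$$T^*=L^{(2+o(1))\,s(\Lambda,\Gamma)}\big/\varepsilon^2 .$$

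For example, take $\Lambda=\Gamma=L$. All structural parameters are then polynomial in $L$, yet $T^*=L^{(2+o(1))\log_2L}/\varepsilon^2$. By Theorem 10 of CBM, it follows that no common choice of core tests makes the hard class B-stable with polynomial $U_A$ and $\Lambda_{\mathsf B}$.

## 5 Overview of techniques

**Step 1: Cancel the true model.** Suppose that a candidate model disagrees with the truth on an interval. Low rank lets us witness the disagreement at any interior cut by one past effect and one future effect. If the libraries reproduce both effects in the true model, we subtract these reproductions. The remainders are almost zero in the true model, so we can apply (2) to the candidate alone.

**Step 2: Choose the best split.** Step 1 gives

$$\text{error}(j,k)\ \le\ \mathrm{poly}(d)\cdot\max\big\{\Lambda\cdot\text{error}(j,m),\ \Gamma\cdot\text{error}(m,k)\big\}.$$

Balancing the two terms leads to (1). If the inequality fails, one of the effects is new to the libraries, and a determinant in the true model doubles. Across anchors, errors add by a telescoping argument modeled on that of CBM.

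**Step 3: Realize the recursion.** In the hard instance, a signal of size $a$ is produced in two phases. The first produces a visible precursor of size $a/\Lambda$, so that the tests can account for the signal afterwards. The second produces a copy of the signal of size $a/\Gamma$, so that the roll-ins can account for it beforehand. Both phases are built recursively. The signal then grows like the $s$-th power of the elapsed time, and a combination lock prevents the learner from waiting for it.

## 6 Conclusion

Roll-ins can replace the directions that are missing from B-stability. In the regime of Corollary 6, the price is $L^{(2+o(1))s(\Lambda,\Gamma)}$.

The results have three limits. The rank enters $\bar s$, and we do not know whether this is necessary when $\Lambda$ and $\Gamma$ are constant. The lower bound uses the fact that (3) constrains only reachable beliefs, so it does not apply when every latent direction in $\ker\mathbb M_h$ is covered. Finally, the guarantees are statistical, and we make no claim of computational efficiency.

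## References

- D. Angluin (1987). Learning regular sets from queries and counterexamples. *Information and Computation*.
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- F. Chen, Y. Bai and S. Mei (2022). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.
- F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- P. Fenwick (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience*.
- N. Golowich, A. Moitra and D. Rohatgi (2022). Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.
- A. Krishnamurthy, A. Agarwal and J. Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni (2024). RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. *NeurIPS*.
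- Q. Liu, A. Chung, C. Szepesvári and C. Jin (2022a). When is partially observable reinforcement learning not scary? *COLT*.
- Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin (2022b). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. arXiv preprint.
- D. Savostyanov (2013). Quasioptimality of maximum-volume cross interpolation of tensors. arXiv:1305.1818.
- C. Shannon (1948). A mathematical theory of communication. *Bell System Technical Journal*.
- B. Tunstall (1967). *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology.
- L. Wang, Q. Cai, Z. Yang and Z. Wang (2022). Embed to control partially observed systems: Representation learning with provable sample efficiency. arXiv:2205.13476.
- W. Zhan, M. Uehara, W. Sun and J. Lee (2022). PAC reinforcement learning for predictive state representations. arXiv:2207.05738.
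- Y. Zhang and N. Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

## A Technical tools

Write $D_\pi^2(\theta)=\sum_\tau\pi(\tau)\big(\sqrt{P_\theta(\tau)}-\sqrt{P_\star(\tau)}\big)^2$ for the squared Hellinger distance under $\pi$.

**Lemma A.1 (CBM, Appendix E.1).** Suppose that fewer than $T$ episodes are played, with adaptively chosen policies $\pi^1,\pi^2,\dots$. With probability at least $1-\delta$, the following holds at all times: $\theta^\star\in\mathcal C$, and every $\theta\in\mathcal C$ satisfies $\sum_tD^2_{\pi^t}(\theta)\le2\beta$. The sum runs over the episodes played so far.

**Lemma A.2 (Product witnesses).** Let $F$ have rank at most $r$ at cut $m$, and let $\pi$ be a policy. Let $\alpha$ be its first $m$ steps, and let $\pi_u$ be its continuation after history $u$. Then there are a history $u_0$, an effect $\psi$ under $\alpha$ and an effect $\phi$ under $\pi_{u_0}$ such that $F(\psi,\phi)\ge\|F\|_\pi/r$.

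The two policies added in a local update are $\alpha$ and $\pi_{u_0}$.

*Proof.* We may assume $\|F\|_\pi>0$. Put $\phi_u=\pi_u\cdot\operatorname{sign}F(u,\cdot)$. The vectors $F(\cdot,\phi_u)$ span a space of dimension at most $r$. Choose among them a basis $F(\cdot,\phi_{u_i})$ of maximal volume. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Hence

$$\|F\|_\pi=\sum_u\alpha(u)F(u,\phi_u)\le\sum_i\sum_u\alpha(u)|F(u,\phi_{u_i})| .$$

Take the index $i$ with the largest term, and set $\phi=\phi_{u_i}$ and $\psi=\alpha\cdot\operatorname{sign}F(\cdot,\phi)$. ∎

Call a past effect $\psi$ at cut $m$ *spanned* if there are effects $\psi_1,\dots,\psi_d$ under members of $\mathcal I_m$, and numbers $|c_i|\le2$, such that

$$\Big\|P_\star\Big(\psi-\sum_ic_i\psi_i,\ \cdot\Big)\Big\|_\Pi\le\eta_0 .$$

Define spanned future effects symmetrically, using $\mathcal J_m$. An update *improves* a library if it adds a policy under which some effect was not spanned before the update.

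**Lemma A.3 (Few improvements).** Each library is improved at most $d\iota$ times.

*Proof.* Consider $\mathcal I_m$. Equip the row space of $P_\star$ at cut $m$ with the $\Pi$-norm, and let $d'\le d$ be its dimension. For every effect $\psi$, the vector $P_\star(\psi,\cdot)$ lies in the unit ball. Choose $d'$ vectors in this ball with maximal absolute determinant, and normalize that value to one. Multiply each of them by $\eta_0/(2d)$ to obtain an initial basis.

We maintain a basis that consists of initial vectors and of vectors $P_\star(\psi_i,\cdot)$, where each $\psi_i$ is under a library policy. Suppose that $P_\star(\psi,\cdot)$ has all its coefficients in $[-2,2]$. The initial vectors then contribute norm at most $\eta_0$, so $\psi$ is spanned.

An improvement therefore supplies a vector with a coefficient outside $[-2,2]$. Swapping it into the basis more than doubles the absolute determinant. This determinant starts at $(\eta_0/2d)^{d'}$ and never exceeds one. The proof for $\mathcal J_m$ uses the column space in the same way. ∎

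## B Proofs for Section 3

**Example 2.** Let $\mathcal U$ be the set of core tests that follow cut $h$. B-stability provides a linear map $\mathcal B$ with

$$P(u,\cdot)=\sum_{t\in\mathcal U}P(u,t)\,\mathcal Be_t,\qquad \|\mathcal Be_t\|_\Pi\le\Lambda_{\mathsf B}.$$

Let $\nu_h$ play a uniformly random core action sequence, followed by a fixed action. Then $\nu_h(t)\ge1/U_A$ for every $t\in\mathcal U$. Summing $\nu_h(w')P(u,w')$ over the extensions $w'$ of $t$ gives $\nu_h(t)P(u,t)$. So (2) holds with $Y_h=0$ and

$$X_h(w',\cdot)=\sum_{t\in\mathcal U:\ t\text{ is a prefix of }w'}\frac{\mathcal Be_t}{\nu_h(t)} .$$

Distinct test prefixes of $w'$ have distinct action sequences, so this sum has at most $U_A$ terms. Its norm is therefore at most $U_A^2\Lambda_{\mathsf B}$. ∎

**Example 3.** Multiply (3) by $P(u)$, and pair it with the vector $(P(w\mid z))_z$, where $z$ ranges over latent states. This gives (2) with

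$$X_h(w',w)=\sum_zG_h(z,w')P(w\mid z),\qquad Y_h(u,u')=P(u)\,y_h(u,u').$$

The norm bounds follow because $P(\cdot\mid z)$ and $u\mapsto P(u)$ have $\Pi$-norm one. Under belief coverage, take $y_h(u,u')=b(u)^\top(\mathbb E_{\rho_h}[bb^\top])^{-1}b(u')$. ∎

## C Proof of Theorem 4

We work on the event of Lemma A.1. For $\theta\in\mathcal C$, write $\Delta=P_\theta-P_\star$. Within a round, all libraries are taken before the update.

### C.1 Intervals of length zero or one

Every splice has been executed $n_0$ times, so its squared Hellinger distance is at most $2\beta/n_0$. When $k-j\le1$, each policy in the definition of $\|\cdot\|_{j,k}$ is pointwise at most $A$ times a splice. Since $\|\Delta\|_\pi\le2D_\pi(\theta)$, we obtain

$$\|\Delta\|_{j,k}\le2\sqrt{2A\beta/n_0}\le\eta_0\qquad\text{for }k-j\le1. \tag{4}$$

### C.2 Local updates

**Proposition C.1.** A local update at cut $m$ improves $\mathcal I_m$ or $\mathcal J_m$.

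*Proof.* Put $\eta_-=\eta(m-j)$ and $\eta_+=\eta(k-m)$. The choice of $m$ gives $j<m<k$, together with

$$m-j-1\le q(k-j-1),\qquad k-m-1\le(1-q)(k-j-1).$$

We have $q^{\bar s}=1/\kappa_1$, $(1-q)^{\bar s}=1/\kappa_2$ and $\Phi(k-j)\ge\max(\kappa_1,\kappa_2)$. Hence

$$144d^3M\le\eta(k-j),\qquad\text{where }M=\max\{\Lambda\eta_-,\Gamma\eta_+\}. \tag{5}$$

The violating interval is a shortest one, and $\theta^\star\in\mathcal C$. Together with (4), this shows that every model in $\mathcal C$ satisfies

$$\|\Delta\|_{j,m}\le\eta_-,\qquad\|\Delta\|_{m,k}\le\eta_+,\qquad\|\Delta\|_{m,m}\le\eta_0 .$$

Let $\psi$ and $\phi$ be the effects given by Lemma A.2. The difference of two models has rank at most $2d$, so

$$(P_\theta-P_{\theta'})(\psi,\phi)>\eta(k-j)/(2d). \tag{6}$$

The policy of $\psi$ begins with a member of $\mathcal I_j$, and the policy of $\phi$ ends with a member of $\mathcal J_k$. Thus, for all $\alpha\in\mathcal I_m$ and $\sigma\in\mathcal J_m$,

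$$\|\Delta(\psi,\cdot)\|_\sigma\le\eta_-,\qquad\|\Delta(\cdot,\phi)\|_\alpha\le\eta_+,\qquad\|\Delta\|_{\alpha\sigma}\le\eta_0. \tag{7}$$

Suppose that both effects are spanned. Let $\tilde\psi=\psi-\sum_ic_i\psi_i$ and $\tilde\phi=\phi-\sum_ic_i'\phi_i$ be the remainders. Each is a combination of effects whose absolute coefficients sum to at most $K=2d+1$.

Expanding bilinearly and using (7) gives

$$|\Delta(\psi,\phi)-\Delta(\tilde\psi,\tilde\phi)|\le(K^2-1)M .$$

By the definition of a spanned effect, $|P_\star(\tilde\psi,\tilde\phi)|\le K\eta_0\le KM$.

It remains to bound $P_\theta(\tilde\psi,\tilde\phi)$. Write $P_\theta=\Delta+P_\star$, and recall that $\nu_m\in\mathcal J_m$ and $\rho_m\in\mathcal I_m$. Then

$$\|P_\theta(\tilde\psi,\cdot)\|_{\nu_m}\le(K+1)\eta_-,\qquad\|P_\theta(\cdot,\tilde\phi)\|_{\rho_m}\le(K+1)\eta_+ .$$

Moreover, $|X_m(w',\tilde\phi)|\le K\Lambda$ and $|Y_m(\tilde\psi,u')|\le K\Gamma$ for all $w'$ and $u'$. So (2) gives

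$$|P_\theta(\tilde\psi,\tilde\phi)|\le2K(K+1)M .$$

Adding the three bounds yields $|\Delta(\psi,\phi)|\le3K(K+1)M\le36d^2M$. The same bound holds for $\theta'$. The left side of (6) is therefore at most $72d^2M$, which contradicts (5). ∎

### C.3 Global updates

**Proposition C.2.** A global update improves $\mathcal I_{h_i}$ for some interior anchor $h_i$.

*Proof.* No local update was available. Hence every model in $\mathcal C$ has $\|\Delta\|_{j,k}\le\eta(L)$ whenever $k-j\le L$. One of the two selected models has $\|\Delta\|_\pi>\varepsilon/2$; call it $\theta$.

For $1\le i<R$, use the matrices of $\theta$ to define an operator at cut $h_i$:

$$(S_iF)(u,w)=\sum_{w'}F(u,w')\,\nu_{h_i}(w')\,X_{h_i}(w',w).$$

Let $S_R$ be the identity, and let $\nu_H$ be the empty policy. Condition (ii) gives $S_iP_\theta=P_\theta$ for every $i$. Therefore

$$\Delta=S_1\Delta+\sum_{i=1}^{R-1}E_i,\qquad E_i=(S_{i+1}-S_i)\Delta=-(S_{i+1}-S_i)P_\star .$$

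We have $\|S_1\Delta\|_\Pi\le\Lambda\|\Delta\|_{0,h_1}\le\varepsilon/4$. So $\|E_i\|_\pi>\varepsilon/(4H)$ for some $i$.

At cut $h_i$, the operator $S_{i+1}-S_i$ applies one linear map $Q$ to every row. The bound on $X$ gives

$$\|Qg\|_\Pi\le\Lambda\Big(\max_{\pi'}\|g\|_{\pi'\nu_{h_{i+1}}}+\|g\|_{\nu_{h_i}}\Big)\le2\Lambda\|g\|_\Pi, \tag{8}$$

where $\pi'$ ranges over policies for steps $h_i+1,\dots,h_{i+1}$.

Since $E_i(u,\cdot)=-QP_\star(u,\cdot)$, the matrix $E_i$ has rank at most $d$ at this cut. Lemma A.2 then gives an effect $\psi$, under the first $h_i$ steps of $\pi$, with

$$\|E_i(\psi,\cdot)\|_\Pi>\varepsilon/(4dH).$$

Now let $\psi'$ be an effect under a member of $\mathcal I_{h_i}$. Applying the first inequality of (8) to $g=\Delta(\psi',\cdot)$ gives $\|E_i(\psi',\cdot)\|_\Pi\le2\Lambda\eta(L)$. If $\psi$ were spanned, we could apply the second inequality of (8) to $g=P_\star(\tilde\psi,\cdot)$, where $\tilde\psi$ is the remainder. This would give

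$$\|E_i(\psi,\cdot)\|_\Pi\le4d\Lambda\eta(L)+2\Lambda\eta_0\le6d\Lambda\eta(L)=\varepsilon/(4dH),$$

a contradiction. ∎

### C.4 Counting episodes

By Lemma A.3 and the two propositions, there are at most $2Hd\iota$ updates. Hence $|\mathcal I_h|\le3Hd\iota$. The library $\mathcal J_h$ grows only in local updates at cut $h$, so $|\mathcal J_h|\le3d\iota$.

There are thus at most $18H^2d^2\iota^2$ splices, and each is executed $n_0$ times. For a large enough $C$, this is fewer than $T$ episodes, so the algorithm returns a model. At that point $\mathcal C$ contains $\theta^\star$ and has diameter at most $\varepsilon$ in the $\Pi$-norm. ∎

## D Proof of Theorem 5

Put

$$\lambda=\frac{\Lambda}{9n},\qquad\mu=\frac{\Gamma}{9n},\qquad D=\frac{(L/2)^{s_0}}{\max(\lambda,\mu)},\qquad\xi=\frac{16\varepsilon}{D}.$$

The hypotheses give $32\le\lambda,\mu\le L$. Hence $5\le s_0\le\log_2L$. They also give $\sqrt L\ge16\log_2L$, $D>1$ and $\xi D\le1/2$.

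### D.1 The tree

Build an ordered binary tree whose nodes carry amplitudes. The root has amplitude $D$. A node $t$ with amplitude $a(t)>1$ has a left child of amplitude $a(t)/\lambda$ and a right child of amplitude $a(t)/\mu$. All other nodes are leaves. Number the leaves $1,\dots,N$ from left to right, and identify leaf $h$ with cut $h$.

By (1), splitting a node preserves the sum of $a^{1/s_0}$. Leaf amplitudes lie in $(1/\max(\lambda,\mu),1]$. It follows that $N\le L/2$, and that a subtree whose root has amplitude $a$ contains at least $a^{1/s_0}$ leaves. Each leaf has at most $1+(\log_2D)/5<n$ proper ancestors.

**Tokens and windows.** Add a node $*$ of amplitude $\lambda D$. Its left child is the root, and its right child is an extra leaf $N+1$. We call $*$ and the internal nodes *tokens*. The *window* $W(t)$ of a token $t$ is the set of leaves in its right subtree. Thus

$$a(t)\le\mu\,|W(t)|^{s_0}\qquad\text{for }t\ne*. \tag{9}$$

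A token is *asleep* at cuts before its window, *awake* at cuts in its window, and *expired* afterwards. At most $n$ tokens are awake at any cut.

**Chains.** For a node $t$ of the original tree, let $t^+$ be the nearest ancestor that has $t$ in its left subtree. Then $a(t)\le a(t^+)/\lambda$. Define vectors indexed by tokens:

$$c_*=e_*,\qquad c_t=e_t+\lambda c_{t^+},\qquad v_p=\xi\,a(p)\,c_{p^+}\quad\text{for leaves }p\le N .$$

The support of $v_p$ is the chain $p^+,p^{++},\dots,*$. The windows of these tokens partition $\{p+1,\dots,N+1\}$, in this order.

The coefficients of $v_p$ grow by a factor $\lambda$ along the chain, and the amplitudes grow by at least this factor. By induction,

$$v_p(t)\le\xi\,a(t)/\lambda. \tag{10}$$

In particular, $\|v_p\|_1\le2v_p(*)\le2\xi D\le1$. For the leftmost leaf, $v_1(*)=\xi D=16\varepsilon$.

**Available leaves.** For $h\le N$, let $\mathcal P_h$ consist of $h$ and of the first leaf of $W(t)$ for each token $t\ne*$ that has $h$ in its left subtree. For $h>N$, let $\mathcal P_h=\emptyset$. Then $|\mathcal P_h|\le n$. Since the leaves of a subtree are consecutive,

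$$p\in\mathcal P_j\text{ and }j\le h\le p\quad\Longrightarrow\quad p\in\mathcal P_h. \tag{11}$$

### D.2 The POMDPs

The class is indexed by a key $x\in\{0,1\}^{N+1}$. The states are the tokens, an idle state $0$, two readout states $\oplus$ and $\ominus$, and a sink $\dagger$. The initial state is $0$.

Tokens and the idle state emit a blank. The other three states emit their own names and move to $\dagger$ under every action. From a token or the idle state, the actions at step $h$ have the following effects.

- $\mathsf{bit}_z$, for $z\in\{0,1\}$: a token stays in place if it is not expired at cut $h$ and $z=x_h$. In all other cases the next state is $0$.
- $\mathsf{load}_i$, for $i\le n$: let $p$ be the $i$-th element of $\mathcal P_h$. The next state is token $t$ with probability $v_p(t)$, and $0$ with the remaining probability. If there is no $i$-th element, the next state is $0$.
- $\mathsf{probe}_i$, for $i\le n$: if the state is the $i$-th token awake at cut $h-1$, the next state is $\oplus$. Otherwise it is uniform on $\{\oplus,\ominus\}$.

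The only reward is a reward of $1$ for observing $\oplus$ at step $N+3$. Note that $N+3\le H$.

**Beliefs and rank.** For a token vector $c$, write $\bar c=c-(\mathbf 1^\top c)e_0$. After a probe, the belief is supported on $\{\oplus,\ominus,\dagger\}$. Before any probe, all observations are blank. By (10) and (11), the belief at cut $h$ then has one of three forms:

1. $e_0$;
2. $e_0+\bar v_p$, where $p\in\mathcal P_h$ and every token of $v_p$ is asleep;
3. $e_0+\omega\bar c_t$, where $t$ is awake, the other tokens of $c_t$ are asleep, and $0\le\omega\le\xi a(t)/\lambda$.

Forms 2 and 3 arise when the last load selected a leaf $p$ and all later bits were correct. They correspond to $h\le p$ and $p<h\le N+1$, respectively.

All beliefs at a given cut therefore lie in a space of dimension at most $2n+4$. This proves (a).

### D.3 Stability

At cuts $h\ge N+2$, no token is reachable and the next observation identifies the state. So (3) holds there with $y_h=0$ and $\|G_h\|_{1\to1}=1$. We take all these cuts as anchors. The largest gap between anchors is $N+2\le L$.

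Now fix $h\le N+1$. Let $\nu_h$ play a uniformly random probe and then $\mathsf{bit}_0$ until the end. Let $\rho_h$ play $\mathsf{bit}_0$ for $h-1$ steps and then a uniformly random action from $\{\mathsf{bit}_0,\mathsf{load}_1,\dots,\mathsf{load}_n\}$. Neither policy depends on $x$.

**Lemma D.1 (Cancelling the tail of a chain).** For each token $t$ awake at cut $h$, there is a token vector $g_t$ with $\|g_t\|_1\le4\lambda$ and the following property. For every $0\le\omega\le\xi a(t)/\lambda$, the vector $\omega(c_t-g_t)$ is either zero or equal to $\zeta v_p$ for some $p\in\mathcal P_h$ and $0\le\zeta\le\mu$.

*Proof.* If $t=*$ or $t^+=*$, take $g_t=c_t$.

Otherwise, let $r$ be the right child of $t^+$, and let $p$ be the leftmost leaf in the subtree of $r$. The leaf $h$ lies below $t$, hence in the left subtree of $t^+$. So $p\in\mathcal P_h$.

The path from $p$ up to $r$ uses only left-child edges, and $r^+=t^{++}$. Therefore

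$$v_p=\xi\,a(r)\,(f+c_{t^{++}}),$$

where $f$ collects the tokens on this path and $\|f\|_1\le\sum_{i\ge1}\lambda^{-i}\le2/\lambda$.

On the other hand, $c_t=e_t+\lambda e_{t^+}+\lambda^2c_{t^{++}}$. Set

$$g_t=e_t+\lambda e_{t^+}-\lambda^2f .$$

Then $\|g_t\|_1\le1+3\lambda\le4\lambda$. Moreover, $\omega(c_t-g_t)=\zeta v_p$ with

$$\zeta=\frac{\omega\lambda^2}{\xi a(r)}\le\frac{\lambda a(t)}{a(r)}\le\frac{a(t^+)}{a(r)}=\mu .\qquad∎$$

We define the column of $G_h$ indexed by a future $w'$ as follows.

- If $w'$ begins with a nonblank observation $o$, the column is $e_o$.
- If $w'$ begins with a blank, then $\mathsf{probe}_i$, then a readout, the column is $e_0\pm n\bar g_t$. Here $t$ is the $i$-th awake token, and the sign is that of the readout. If there is no such token, the column is $e_0$.
- All other columns are zero.

Then $\|G_h\|_{1\to1}\le1+8n\lambda\le\Lambda$. The matrix $G_h\mathbb M_h$ fixes $e_\oplus$, $e_\ominus$ and $e_\dagger$. It maps an awake token $t$ to $e_0+\bar g_t$, and it maps all other tokens and the idle state to $e_0$.

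Apply this to the three forms of belief. By Lemma D.1, the residual $b-G_h\mathbb M_hb$ is either zero or equal to $\zeta\bar v_p$, with $p\in\mathcal P_h$ and $0\le\zeta\le\mu$.

Under $\rho_h$, one history gives the belief $e_0+\bar v_p$ and another gives $e_0$. Each has probability $1/(n+1)$. Assigning them the weights $\pm(n+1)\zeta$ verifies (3), with $|y_h|\le(n+1)\mu\le\Gamma$. This proves (b).

### D.4 Information per episode

Up to its first probe, a deterministic policy $\sigma$ plays a fixed sequence of actions. Let $\gamma_x(\sigma)$ be the probability that this probe finds the matching awake token, and let it be zero if there is no probe. The only informative observation in the episode is the readout, which equals $\oplus$ with probability $(1+\gamma_x(\sigma))/2$. By (10), $\gamma_x(\sigma)\le\xi D\le1/2$.

Put $Z=L^{-4}(L/4s_0)^{2s_0}$. Since $L/(4s_0)\ge\sqrt L$ and $s_0\ge5$, we have $Z\ge L\ge8$.

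**Lemma D.2.** If $x$ is uniform, then $\mathbb E_x[\gamma_x(\sigma)^2]\le256\varepsilon^2/Z$ for every $\sigma$.

*Proof.* Suppose that the first probe is at step $h+1$, and that the last load before it is at step $j$ and selects leaf $p\ge j$. If there is no such load, then $\gamma_x(\sigma)=0$. It is also zero unless $p<h\le N+1$ and all $\ell=h-j$ intervening bits are correct. The bits are correct with probability $2^{-\ell}$.

In the remaining case $\gamma_x(\sigma)\le v_p(t)$, where $t$ is the token of the chain that is awake at cut $h$. If $t=p^+$, then $v_p(t)\le\xi$. Otherwise, let $t'$ be the preceding token in the chain. Its window lies between $p$ and $h$, so (9) and (10) give

$$v_p(t)=\lambda v_p(t')\le\xi a(t')\le\xi\mu\,\ell^{s_0}.$$

In both cases,

$$\mathbb E_x[\gamma_x(\sigma)^2]\le\xi^2\mu^2\max_{\ell\ge1}\ell^{2s_0}2^{-\ell}\le\xi^2\mu^2(2s_0)^{2s_0}\le256\varepsilon^2/Z .$$

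The last step substitutes the definitions of $\xi$ and $D$ and uses $\lambda,\mu\le L$. ∎

### D.5 Completing the proof

Fix an algorithm that uses $T$ episodes. By moving its randomness into a seed, we may assume that it plays deterministic policies. Let $\mathbb P_x$ be the law of the whole interaction under key $x$. Let $\mathbb P_0$ be the law when every readout is a fair coin.

For $\gamma\le1/2$, the KL divergence from a fair coin to a coin with success probability $(1+\gamma)/2$ is $-\frac12\log(1-\gamma^2)\le\gamma^2$. Under $\mathbb P_0$, the policies played do not depend on $x$. The chain rule and Lemma D.2 therefore give

$$\mathbb E_x\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le256\,T\varepsilon^2/Z .$$

Consider the policy that loads leaf $1$ at step $1$, plays $x_2,\dots,x_{N+1}$, and then probes $*$. It has value $1/2+8\varepsilon$. Every policy $\pi$ has value at most $(1+\gamma_x(\pi))/2$, where $\gamma_x$ is extended linearly to mixtures. An $\varepsilon$-optimal output $\hat\pi$ must therefore satisfy $\gamma_x(\hat\pi)\ge14\varepsilon$.

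Under $\mathbb P_0$, the output is independent of $x$. By Lemma D.2 and the inequalities of Jensen and Markov, it satisfies this requirement with probability at most $256/(196Z)\le1/4$. By Pinsker's inequality, the success probability averaged over $x$ is then at most

$$\frac14+\sqrt{\frac{128\,T\varepsilon^2}{Z}} .$$

For this to reach $3/4$, we need $T\ge Z/(512\varepsilon^2)$. This proves (c). ∎

## E Proof of Corollary 6

By (1), the function $s$ is increasing in both arguments, and $s(a^c,b^c)=c\,s(a,b)$ for $c>0$. Also $s(a,b)\ge\log_2\min(a,b)$, so $s(\Lambda,\Gamma)\to\infty$.

In the stated regime, both $144d^3$ and $9n$ are $\min(\Lambda,\Gamma)^{o(1)}$. Hence $\bar s$ and $s_0$ are both $(1+o(1))\,s(\Lambda,\Gamma)$.

Theorem 4 gives $T^*\le L^{2\bar s+O(1)}/\varepsilon^2$. For large $L$, the class of Theorem 5 with $H=L$ is among the classes that define $T^*$. Since $4s_0=L^{o(1)}$, that theorem gives $T^*\ge L^{(2-o(1))s_0-O(1)}/\varepsilon^2$. The $O(1)$ terms are absorbed because $s(\Lambda,\Gamma)\to\infty$. ∎
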